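\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RL}{R_{\mathrm{L}}}

\begin{document}

\title{On Caching with Two Files: Nonlinear Placement Can Beat Every Linear Placement for Four or More Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their first paper on coded caching, Maddah-Ali and Niesen asked whether nonlinear schemes can improve on linear ones. This paper shows that they can, in the original centralized model with equal caches and worst-case demands, already with two files. For two files and every number of users $K\ge4$, we determine the optimal load under linear placement and arbitrary delivery on an explicit interval of cache sizes starting at $1/K$. We then construct a nonlinear scheme whose load is strictly smaller throughout the interior of that interval. In this scheme, one part of each file selects the order in which other parts are interleaved before caching. For two files and four users we obtain the entire tradeoff under linear placement, and show that linear placement is suboptimal exactly when the cache size lies strictly between $1/4$ and $2/3$. The gain is small, and all results are for file size tending to infinity.
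\end{abstract}

\section{Introduction}
\label{sec:intro}
Coded caching reduces the traffic on a broadcast link by designing the users' caches jointly with the transmissions that will later serve them. A basic question is which operations on the files are needed to reach the smallest load.

\subsubsection*{System model}
We consider the model of~\cite{man}, in which a server holding $N$ files is linked to $K$ users, each able to store $M$ files. The caches are filled in a placement phase, before the demands are known. In the delivery phase, one broadcast must satisfy all the demands. The placement is \emph{uncoded} if it copies bits of the files, and \emph{linear} if it stores linear combinations of file symbols, possibly across files. This paper is about $N=2<K$.

\subsubsection*{Uncoded cache placement}
Wan, Tuninetti and Piantanida~\cite{wtp} exploited repeated demands through a two-step delivery, which first encodes each file separately and then takes random linear combinations. They proved it optimal for $N=2$ under uncoded placement, and left coded placement for further work. The optimal load under uncoded placement was later found for all $N$ and $K$~\cite{yma}. It is within a factor of about two of the unrestricted optimum~\cite{yma2}.

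\subsubsection*{Coded cache placement}
For $N\le K$, coding in the caches helps. The scheme in~\cite{cfl} meets the cut-set bound for $M\le1/K$, and further gains were obtained in~\cite{sg,tc,gv,zt}. All these schemes are linear. With two files, linear schemes are optimal for $K\le3$~\cite{man,tian}. For $K=4$, Tian's computer-aided outer bound~\cite{tian} matches the inner bound of Tian and Chen~\cite{tc} except for $1/4<M<2/3$. For $N=K=3$, Cao and Xu~\cite{cx} used common information to find the optimal linear tradeoff, leaving open whether nonlinear schemes do better.

Nonlinear codes are known to be necessary in network coding~\cite{dfz} and index coding~\cite{bkl}. Those proofs design the network or the side information for the purpose. In the model of~\cite{man}, the network is fixed, every demand must be served, and the side information is chosen by the code. The question of nonlinear gains was raised in~\cite{man}, and we know of no published answer for this model.

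\subsubsection*{Our contribution}
For two files and every $K\ge4$, we find the optimal load under linear placement for $1/K\le M\le M_K$, where $M_K\le 2/K$ is explicit. We prove that a nonlinear placement does strictly better for all $1/K<M<M_K$. Four is therefore the smallest number of users for which linear placement fails with two files. For $K=4$ we find the whole linear tradeoff, which has the new corner point $(4/9,34/27)$, and the exact set of cache sizes at which it is suboptimal. We do not determine the unrestricted optimum on these intervals.

The separation has the following source. Fix one file, and consider the information that $h$ caches carry about a further cache. In an optimal linear scheme this information, divided by $h$, cannot decrease with $h$. We make it decrease by letting pairs of users share bits at positions that depend on the file itself.

\subsubsection*{Paper Outline}
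Section~\ref{sec:model} states the problem. Section~\ref{sec:main} gives the theorems and their proofs. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:concl} concludes. Two calculations are placed in the Appendix.

\subsubsection*{Notations}
We write $[a:b]:=\{a,\dots,b\}$ and $V_{\cT}:=(V_k)_{k\in\cT}$. The complement of $\cH$ in $[1:K]$ is $\cH^c$. The symbol $\oplus$ is addition of binary strings, and $\log$ has base two.

\section{System Model and Problem Statement}
\label{sec:model}
The files $A$ and $B$ are independent and uniform, each of $F$ bits. User $k\in[1:K]$ stores a function $Z_k$ of $(A,B)$ of at most $MF$ bits, where $M\in[0,2]$. For each of the $2^K$ demand vectors, the server sends a function of $(A,B)$ of at most $RF$ bits. Each user, knowing the demand vector, must recover its file from this message and its cache, with error probability vanishing as $F\to\infty$. Limits of such pairs $(M,R)$ are called achievable. The least achievable load is denoted by $R^\star(M)$, and it is convex by memory sharing.

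The placement is linear if the files are vectors over some finite field and $Z_k=P_kA+Q_kB$ for matrices $P_k,Q_k$. The field is arbitrary, and \emph{the delivery and the decoders are unrestricted}. The least load under this constraint is $\RL(M)$.

\section{Main Results}
\label{sec:main}
Let $L:=\lfloor (K-1)/2\rfloor$. Let $\chi_K:=(K+2)/4$ for even $K$, and $\chi_K:=0$ for odd $K$. Set $D_4:=21/4$. For $K\ge5$ define
\begin{align}
c_i&:=\frac{K-i-1}{i-1}>1,\qquad i\in[2:L],\nonumber\\
s&:=\max\Big\{j\in[2:L]:\ \sum_{i=j}^{L}i\,c_i\ge\frac{L(L+1)}2\Big\},\label{eq:s}\\
D_K&:=\chi_K+\sum_{i=1}^{L}\Big(K-i+\frac is\Big)-\sum_{i=s}^{L}c_i\Big(\frac is-1\Big).\label{eq:DK}
\end{align}
The Appendix shows that the set in~\eqref{eq:s} is nonempty. For instance, $D_5=17/2$ and $D_6=25/2$. Finally, let
\[
M_K:=\frac{K-1}{K(K-1)-D_K},\qquad \ell_K(M):=2-2M+\frac{KM-1}{D_K}.
\]

\begin{thm}[Linear placement]
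\label{thm:lin}
For $N=2$ and $K\ge4$, we have $\RL(M)\ge\ell_K(M)$ for all $M$, with equality for $1/K\le M\le M_K$.
\end{thm}

\begin{thm}[Nonlinear placement]
\label{thm:non}
For $N=2$, $K\ge4$ and $1/K<M<M_K$, we have $R^\star(M)<\RL(M)$.
\end{thm}

For four users we can treat every cache size.

\begin{thm}[Four users]
\label{thm:four}
For $N=2$ and $K=4$,
\begin{equation}
\RL(M)=\max\Big\{2-2M,\ \frac{38-26M}{21},\ \frac{32-21M}{18},\ \frac{5-3M}{3},\ \frac{9-5M}{6},\ \frac{2-M}{2}\Big\}.\label{eq:four}
\end{equation}
A nonlinear placement achieves
\begin{equation}
M^\circ=\frac{16-6\log3}{32-11\log3},\qquad R^\circ=2-\frac53M^\circ<\RL(M^\circ).\label{eq:point}
\end{equation}
Moreover, $R^\star(M)<\RL(M)$ if and only if $1/4<M<2/3$.
\end{thm}

We first describe a scheme that is common to all the achievability proofs, and then prove the theorems in order.

\subsection{A Two-Step Scheme}
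As in~\cite{wtp}, we encode each file separately and complete the scheme with random linear combinations. As in~\cite{cfl,tc}, the caches mix the two files, and the delivery helps each user to remove the unwanted one.

Let $S$ be a uniform binary vector, representing a piece of one file. For each user $k$, let $V_k$ be a function of $S$, called its \emph{view}. For each nonempty $\cH\subsetneq[1:K]$, let $U_\cH$ be a function of $S$. It will be sent when $\cH$ is the set of users who do \emph{not} want the file.

\begin{lem}
\label{lem:two}
Suppose that numbers $\gamma_h,r_h\ge0$, $h\in[1:K-1]$, satisfy
\[
H(V_l|U_\cH)\ge\gamma_h,\qquad H(V_j|U_\cH)\le r_h
\]
whenever $|\cH|=h$, $j\in\cH$ and $l\notin\cH$. Then the pair
\[
M=\frac{\max_h(\gamma_h+r_{K-h})}{H(S)},\qquad
R=\max\Big\{1,\ 2-\frac{\min_h(\gamma_h+\gamma_{K-h})}{H(S)}\Big\}
\]
is achievable. If the views are linear over $\mathbb F_2$, so is the placement.
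\end{lem}

\begin{IEEEproof}
Let each file consist of $n$ independent copies of $S$, and apply $V_k$ and $U_\cH$ to each copy. Fix $\zeta>0$. All linear combinations below have independent uniform binary coefficients.

\emph{Placement Phase.} User $k$ stores $n(MH(S)+\zeta)$ linear combinations of the bits of $(V_k(A),V_k(B))$.

\emph{Delivery Phase.} If only one file is demanded, it is sent. Otherwise let $\cH$ be the set of users demanding $B$, and let $h=|\cH|$.

\textbf{Step 1:} Send $U_\cH(A)$ and $U_{\cH^c}(B)$, compressed to their entropies.

\textbf{Step 2:} Send $n(H(S|U_\cH)-\gamma_h+\zeta)$ linear combinations of $A$ and $n(H(S|U_{\cH^c})-\gamma_{K-h}+\zeta)$ linear combinations of $B$.

The total length is $n(2H(S)-\gamma_h-\gamma_{K-h}+2\zeta)+o(n)$.

A user $l\notin\cH$ searches for the pair $(A,V_l(B))$. Its candidates are the pairs $(a,v)$ in which $a$ is jointly typical with $U_\cH(A)$ and $v$ is jointly typical with $U_{\cH^c}(B)$. It tests $a$ against Step~2, and $(V_l(a),v)$ against its cache. Up to factors $2^{o(n)}$, the wrong candidates are counted as follows.
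\begin{itemize}
\item Those with $a\ne A$ and the correct $(V_l(a),v)$ number at most $2^{nH(S|U_\cH,V_l)}\le2^{n(H(S|U_\cH)-\gamma_h)}$. Each passes the first test with probability $2^{-n(H(S|U_\cH)-\gamma_h+\zeta)}$.
\item Those with $a=A$ number at most $2^{nr_{K-h}}$. Each passes the second test with probability at most $2^{-n(\gamma_h+r_{K-h}+\zeta)}$.
\item The others number at most $2^{n(H(S|U_\cH)+r_{K-h})}$. Each passes both tests with at most the product of these probabilities.
\end{itemize}
The error probability therefore vanishes, and the same holds for the users in $\cH$. There are finitely many users and demands, so one choice of coefficients serves them all. Now let $\zeta\to0$.
\end{IEEEproof}

We build $S$ and the views from independent blocks. A \emph{block} consists of the following independent uniform binary strings:
\begin{itemize}
\item a \emph{key} $\Theta$;
\item a string $\xi_{jk}=\xi_{kj}$ for each pair of users, of a common length $b$ called the \emph{pair length};
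\item a string $\eta_k$ for each user, of a common length that may be zero.
\end{itemize}
All of them, including the key, are parts of the file. The view $V_k$ is obtained from $(\eta_k,(\xi_{jk})_{j\ne k})$ by a bijection onto $\{0,1\}^q$, and this bijection may depend on $\Theta$. Hence $V_k$ is uniform and independent of $\Theta$.

We let all lengths grow in proportion to a scale parameter, divide lengths and entropies by that parameter, and pass to the limit. Lengths may thus be real numbers. Terms that vanish in the limit do no harm, because the pair in Lemma~\ref{lem:two} is continuous in the parameters.

Each block is assigned a \emph{threshold} $m\in[1:K-1]$ such that $H(\Theta|V_\cT)=0$ in the limit whenever $|\cT|=m$. Its \emph{profile} is
\[
\delta_h:=I(V_l;V_\cH),\qquad |\cH|=h\in[1:K-1],\ l\notin\cH,
\]
which will depend only on $h$ in our blocks. Since $V_l$ is independent of $\Theta$, and all the views together determine the block,
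\begin{equation}
\delta_h=I(V_l;V_\cH|\Theta)=hb\quad(h\ge m),\qquad H(S)=Kq-\sum_{h=1}^{K-1}\delta_h.\label{eq:profile}
\end{equation}
When independent blocks are put side by side, their values of $b$, $q$, $\delta_h$ and $H(S)$ add.

\begin{lem}
\label{lem:design}
Consider blocks with total pair length $1$, total view length $q$ and total profile $(\delta_h)$. Let $\beta_h$ be the total pair length of the blocks with threshold at most $h$. Suppose that there are numbers $r_h$ with
\begin{equation}
0\le r_h\le\beta_h,\qquad r_h+r_{K-h}=1,\qquad \delta_h\le1+(h-1)r_h\label{eq:design}
\end{equation}
for all $h\in[1:K-1]$. Then, with $D:=\sum_h\delta_h$, the pair
\[
M=\frac{q}{Kq-D}>\frac1K,\qquad R=2-2M+\frac{KM-1}{D}
\]
is achievable. The placement is linear if the views are.
\end{lem}

\begin{IEEEproof}
Fix $\cH$ with $|\cH|=h$. Below, $j,j'$ range over $\cH$ and $l,l'$ over $\cH^c$. We define $U_\cH$ block by block.

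In a block with threshold above $h$, take $U_\cH=V_\cH$. Then $H(V_j|U_\cH)=0$, and $I(V_l;U_\cH)$ is the profile of that block.

In a block with threshold at most $h$, choose $x\in[0,b]$. Let $U_\cH$ consist of $\Theta$, all $\eta_j$, all $\xi_{jj'}$, all $\xi_{jl}\oplus\xi_{jl'}$, and the first $b-x$ bits of every $\xi_{jl}$. For each $j$, only $x$ bits of the strings $(\xi_{jl})_l$ remain unknown, so $H(V_j|U_\cH)=x$. About the strings of user $l$, the variable $U_\cH$ reveals exactly the first $b-x$ bits of each $\xi_{jl}$. Hence $I(V_l;U_\cH)=hb-hx$, which by~\eqref{eq:profile} is the profile minus $hx$.

Since $r_h\le\beta_h$, we can choose the values of $x$ to sum to $r_h$. In total,
\[
H(V_j|U_\cH)=r_h,\qquad I(V_l;U_\cH)=\delta_h-hr_h\le1-r_h=r_{K-h}.
\]
So Lemma~\ref{lem:two} applies with $\gamma_h=q-r_{K-h}$. We have $H(S)\ge H(V_1,V_2)=2q-\delta_1\ge2q-1$. The lemma therefore gives $M=q/H(S)$ and $R=2-(2q-1)/H(S)$. Substituting $H(S)=Kq-D$ completes the proof.
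\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lin}}
\subsubsection*{Achievability}
For each $m\in[1:K-1]$ we construct a linear block with threshold $m$. It uses a bilinear form, in the manner of product-matrix storage codes~\cite{rsk}.

Regard the $\xi_{jk}$ as elements of a large field of characteristic two, and omit the $\eta_k$. Let $\Theta$ be a uniform alternating $m\times m$ matrix, that is, symmetric with zero diagonal. Choose vectors $g_1,\dots,g_K$ of length $m$, any $m$ of which are linearly independent. For $j<k$, put $\xi_{jk}$ in $V_j$, and put $\xi_{jk}+g_j^{\mathsf T}\Theta g_k$ in $V_k$.

If $|\cT|=m$, the symbols $g_j^{\mathsf T}\Theta g_k$ with $j<k$ in $\cT$ are the free entries of the form $\Theta$ in the basis $g_\cT$. They are independent and uniform, and they determine $\Theta$. Thus any $m$ views are independent and determine $\Theta$. The profile is $0$ for $h<m$ and $hb$ for $h\ge m$. For $m=1$ there is no key, and we recover the splitting of a file over pairs of users from~\cite{man,tc}.

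Given $0=\rho_0\le\rho_1\le\dots\le\rho_{K-1}$, take one such block for each $m$, with pair length $\rho_m-\rho_{m-1}$. This yields
\begin{equation}
\delta_h=h\rho_h,\qquad \beta_h=\rho_h,\qquad q=(K-1)\rho_{K-1}.\label{eq:rho}
\end{equation}

For $K=4$, take $\rho^*=(3/4,3/4,1)$ and $r^*=(0,1/2,1)$. Then~\eqref{eq:design} holds and $D=21/4$.

For $K\ge5$, take
\begin{equation}
\begin{aligned}
&\delta^*_i=i/s\quad(i\le L),\qquad r^*_i=0\quad(i\le s),\qquad r^*_i=\frac{\delta^*_i-1}{i-1}\quad(s<i\le L),\\
&r^*_{K-i}=1-r^*_i\quad(i\le L),\qquad r^*_{K/2}=\tfrac12\quad(K\text{ even}),\qquad \delta^*_h=1+(h-1)r^*_h\quad(h>L).
\end{aligned}\label{eq:opt}
\end{equation}
The $\delta_h^*$ sum to $D_K$. The Appendix verifies that $\rho^*_h:=\delta^*_h/h$ satisfies
\begin{equation}
0<\rho^*_1=\dots=\rho^*_L<\rho^*_{L+1}<\dots<\rho^*_{K-s}=\dots=\rho^*_{K-1}=1,\qquad r^*_h<\rho^*_h\quad(h<K-s).\label{eq:mono}
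\end{equation}
So~\eqref{eq:design} holds here as well.

In both cases $q=K-1$, and Lemma~\ref{lem:design} gives the point $(M_K,\ell_K(M_K))$. Note that $M_K\le2/K$, because $D_K\le K(K-1)/2$. Memory sharing with the binary linear scheme of~\cite{cfl}, which achieves $(1/K,2-2/K)$, gives the whole segment.

\subsubsection*{Converse}
Normalize all entropies by $F$, and pass to a subsequence of codes along which they converge. By Fano's inequality, the decoding conditions hold exactly in the limit. For $h\in[1:K-1]$, let $X_h$ be the message sent when users $1,\dots,h$ demand $B$ and the others demand $A$. Put $\Delta:=R+2M-2$ and
\begin{align*}
\delta_i&:=M-H(Z_{i+1}|B,Z_{[1:i]}),&& i\in[0:K-1],\\
u_h&:=M-H(A|B,X_h),\qquad r_h:=H(Z_1|B,X_h),\\
\tau_{h,i}&:=I(Z_i;Z_{[1:i-1]}|B,X_h),&& i\in[2:h],\\
T_h&:=\textstyle\sum_{i=2}^h\tau_{h,i}.
\end{align*}
Each of these quantities, and each inequality below, is averaged over all relabelings of the users and of the two files. The letters $\delta$ and $r$ are reused because they play the same roles as in the scheme.

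The chain rule gives
\begin{equation}
\sum_{i=0}^{K-1}\delta_i=KM-H(Z_{[1:K]}|B)\ge KM-1.\label{eq:sum}
\end{equation}
It thus suffices to prove that $\sum_i\delta_i\le D_K\Delta$.

User $K$ decodes $A$ from $X_h$, so $H(A|B,X_h)=H(Z_K|B,X_h)$. Hence
\begin{equation}
u_h=\delta_0+I(Z_K;X_h|B)\ge\delta_0\ge0.\label{eq:u}
\end{equation}

\begin{lem}
\label{lem:conv}
Every scheme satisfies, for $h\in[1:K-1]$,
\begin{align}
\delta_h&\le h\Delta-(h-1)u_h-T_h,\label{eq:a}\\
\delta_h&\le\Delta+(h-1)u_{K-h}.\label{eq:b}
\end{align}
If the placement is linear, then for $2\le i\le h\le K-1$ we also have
\begin{equation}
i\,\delta_{i-1}-(i-1)\delta_i\le u_h+i\,\tau_{h,i}.\label{eq:c}
\end{equation}
\end{lem}

\begin{IEEEproof}
User $1$ decodes $B$, and $H(X_h|B)=1-M+u_h$. Therefore
\[
M+H(X_h)\ge H(Z_1,X_h)=H(B)+H(X_h|B)+r_h=2-M+u_h+r_h.
\]
We bound $H(X_h)$ in two ways. First, $H(X_h)\le R$. Second, the files are independent and determine $X_h$, so $H(X_h)\le H(X_h|B)+H(X_h|A)=2-2M+u_h+u_{K-h}$. These give
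\begin{equation}
u_h+r_h\le\Delta,\qquad r_h\le u_{K-h}.\label{eq:ur}
\end{equation}
Next, since user $K$ decodes $A$,
\[
M-\delta_h\ge H(Z_K|B,X_h,Z_{[1:h]})=H(A|B,X_h)-H(Z_{[1:h]}|B,X_h)=M-u_h-(hr_h-T_h).
\]
Thus $\delta_h\le u_h+hr_h-T_h$. Together with~\eqref{eq:ur}, this gives~\eqref{eq:a} and~\eqref{eq:b}.

For~\eqref{eq:c} we use common information, as in~\cite{hrsv,cx}. The case $i=2$ is a consequence of Ingleton's inequality. In the rest of the proof everything is conditioned on $B$, so that $Z_k$ is equivalent to $P_kA$. Let $E_k$ be the row space of $P_k$, and identify a space $E$ of row vectors with the random variable $(eA)_{e\in E}$. For $j\in[1:i]$, write $Z_{-j}:=Z_{[1:i]\setminus\{j\}}$, and define
\[
\Omega_j:=E_j\cap\sum_{k\in[1:i]\setminus\{j\}}E_k,\qquad \Omega:=\Omega_1+\dots+\Omega_i.
\]
These spaces have three properties.
\begin{itemize}
\item $\Omega_j$ is a function of $Z_j$ and also a function of $Z_{-j}$. Hence $H(\Omega_j|X_h)\le I(Z_j;Z_{-j}|X_h)$.
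\item $\Omega$ is a function of $Z_{-j}$, for every $j$.
\item $Z_1,\dots,Z_i$ are independent given $\Omega$. Indeed, suppose that $\sum_je_j=\sum_j\omega_j$ with $e_j\in E_j$ and $\omega_j\in\Omega_j$. Then each $e_j-\omega_j$ lies in $\Omega_j$, so each $e_j$ lies in $\Omega$. The spaces $E_j$ are thus linearly independent modulo $\Omega$.
\end{itemize}
By the last two properties, $H(Z_{[1:i]}|\Omega)=\sum_jH(Z_j|Z_{-j})$. By the chain rule and the second property, $H(Z_{[1:i]}|\Omega,Z_K)\ge\sum_jH(Z_j|Z_{-j},Z_K)$. Also $I(Z_K;\Omega)\le I(Z_K;X_h)+H(\Omega|X_h)$. Consequently
\begin{align*}
I(Z_K;Z_{[1:i]})&=I(Z_K;\Omega)+I(Z_K;Z_{[1:i]}|\Omega)\\
&\le I(Z_K;X_h)+\sum_jI(Z_j;Z_{-j}|X_h)+\sum_jI(Z_K;Z_j|Z_{-j}).
\end{align*}
After averaging, this reads $\delta_i-\delta_0\le u_h-\delta_0+i\tau_{h,i}+i(\delta_i-\delta_{i-1})$, which is~\eqref{eq:c}.
\end{IEEEproof}

For even $K$, adding~\eqref{eq:a} and~\eqref{eq:b} at $h=K/2$ gives
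\begin{equation}
\delta_{K/2}\le\chi_K\Delta.\label{eq:mid}
\end{equation}
Note also that $\tau_{h,i}$ is nondecreasing in $i$, because of the averaging. For $K=4$ we therefore have $2\tau_{3,2}\le T_3$, and
\begin{equation}
\delta_0\le u_3,\qquad 2\delta_1\le\delta_2+u_3+T_3,\qquad \delta_2\le\tfrac32\Delta,\qquad \delta_3\le3\Delta-2u_3-T_3.\label{eq:k4}
\end{equation}
It follows that $\sum_i\delta_i\le\frac{21}4\Delta-\frac12(u_3+T_3)\le D_4\Delta$. The corresponding elimination for $K\ge5$ is in the Appendix.\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:non}}
When $u_h=\tau_{h,i}=0$, inequality~\eqref{eq:c} says that $\delta_i/i$ is nondecreasing. We construct a block in which this ratio decreases below the threshold.

\subsubsection*{A nonlinear block}
Let $\mu$ be a distribution on the matchings of $[1:K]$ that has rational probabilities and is invariant under permutations of the users. Let $\epsilon>0$ be the probability that a given pair is matched. Draw a matching $J$ from $\mu$. Then draw uniform bits $v_1,\dots,v_K$ that are equal within matched pairs and otherwise independent. Fix $m\in[2:K-1]$.

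The channels $J\mapsto v_\cT$ with $|\cT|=m$ are finite in number, and they have the same mutual information under $\mu$. We apply the coding theorem for constant-composition codes on a compound channel~\cite{ck}. It provides codebooks of length $n\to\infty$ whose words all have type $\mu$, whose rate tends to $I(J;v_{[1:m]})$, and whose error probability vanishes on each of these channels. We may take their sizes to be powers of two.

Let the key $\Theta$ select a codeword $(J_1,\dots,J_n)$. Every pair of users is matched at exactly $b=\epsilon n$ positions. Form $V_k\in\{0,1\}^n$ as follows:
\begin{itemize}
\item write the bits of $\xi_{jk}$, in order, at the positions where $k$ is matched to $j$;
\item write the bits of $\eta_k$, in order, at the positions where $k$ is unmatched.
\end{itemize}
For each value of $\Theta$ this is a permutation of coordinates, so we have a block.

Given $\Theta$, the views are distributed as the outputs of the memoryless channel $J\mapsto v_{[1:K]}$. For $|\cT|=m$, Fano's inequality gives $H(\Theta|V_\cT)=o(n)$. The block therefore has threshold $m$, and
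\[
H(V_\cT)=H(\Theta)+nH(v_\cT|J)-o(n)=nH(v_\cT)+o(n).
\]
At a uniformly chosen position, the views have exactly the law of $v_{[1:K]}$. By subadditivity and concavity of entropy, every $\cT'\subseteq\cT$ satisfies
\[
H(V_{\cT'})\le nH(v_{\cT'}),\qquad H(V_\cT|V_{\cT'})\le nH(v_\cT|v_{\cT'}).
\]
The sum of these two inequalities is tight up to $o(n)$, so each of them is. Hence the profile per unit of pair length is $h\sigma_h$, where
\begin{equation}
\sigma_h=\frac{I(v_{h+1};v_{[1:h]})}{h\epsilon}\quad(h<m),\qquad \sigma_h=1\quad(h\ge m).\label{eq:sigma}
\end{equation}

Now let $\mu$ give probability $\epsilon$ to each matching that consists of a single pair, and the remaining probability to the empty matching. Write the bits as $\pm1$. Then $v_{[1:h]}$ has density $1+\epsilon Q$ with respect to the uniform law, where $Q=\sum_{j<k\le h}v_jv_k$. Under the uniform law, $\mathbb EQ=0$, $\mathbb EQ^2=\binom h2$ and $\mathbb EQ^3=6\binom h3$, the last by counting triangles. Thus, as $\epsilon\to0$ with $K$ fixed,
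\[
\big(h-H(v_{[1:h]})\big)\ln2=\mathbb E\big[(1+\epsilon Q)\ln(1+\epsilon Q)\big]=\binom h2\frac{\epsilon^2}2-\binom h3\epsilon^3+O(\epsilon^4).
\]
Taking differences in $h$ gives
\[
\sigma_h=\frac{\epsilon}{2\ln2}\Big(1-(h-1)\epsilon+O(\epsilon^2)\Big),\qquad h<m.
\]
We can therefore fix a small rational $\epsilon$ for which
\begin{equation}
\sigma_1>\sigma_2>\dots>\sigma_{m-1}.\label{eq:dec}
\end{equation}

\subsubsection*{Improving the optimal linear scheme}
The case $K=4$ is treated in the next subsection, so let $K\ge5$. Take the nonlinear block with threshold $m=L+1$ and a small pair length $t>0$. Set
\[
\delta_i:=\frac is+t\,i\,(\sigma_i-\sigma_s),\qquad i\in[1:L].
\]
Define the $r_h$ and the remaining $\delta_h$ from these by the formulas in~\eqref{eq:opt}. All these quantities tend to their starred values as $t\to0$.

To reach this profile, the linear blocks must supply $h\rho_h$, where $\rho_h:=\delta_h/h-t\sigma_h$. The sequence $\rho_h$ equals $1/s-t\sigma_s$ on $[1:L]$, and it equals $1-t$ on $[K-s:K-1]$. By the strict inequalities in~\eqref{eq:mono}, it is positive and nondecreasing for small $t$. So~\eqref{eq:rho} provides the linear blocks, and the total pair length is $1$.

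We check~\eqref{eq:design} for small $t$.
\begin{itemize}
\item Each $r_h$ is either fixed at $0$ or $1$, or close to a number in $(0,1)$. By definition $r_h+r_{K-h}=1$.
\item For $h<K-s$, we have $r_h<\rho_h\le\beta_h$ by~\eqref{eq:mono}. For $h\ge K-s$, we have $r_h=\beta_h=1$.
\item For $h\ge s$, we have $\delta_h=1+(h-1)r_h$. For $h<s$, we have $\delta_h<1$ because $h/s<1$.
\end{itemize}
Hence Lemma~\ref{lem:design} applies. For $s<i\le L$, a change in $\delta_i$ changes $\delta_{K-i}$ by $-c_i$ times as much. The other $\delta_h$ with $h>L$ are unchanged. Therefore
\[
D-D_K=t\sum_{i=1}^{s-1}i(\sigma_i-\sigma_s)+t\sum_{i=s+1}^{L}i(c_i-1)(\sigma_s-\sigma_i)>0,
\]
by~\eqref{eq:dec}, $c_i>1$ and $s\ge2$.

We have obtained an achievable pair $(M',R')$ with $M'>1/K$ and $R'<\ell_K(M')$. The convex function $R^\star-\ell_K$ is negative at $M'$, and nonpositive at $1/K$ and at $M_K$. It is therefore negative on $(1/K,M_K)$. On that interval $\ell_K=\RL$ by Theorem~\ref{thm:lin}.\hfill\qedsymbol

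\subsubsection*{Remark (zero error)}
The gain does not depend on allowing errors, by a standard argument (see~\cite{le}). For large $F$, at least half of all pairs $(A,B)$ are decoded correctly under every demand. By random selection, $2F+1$ translates of this set cover $\{0,1\}^{2F}$. The server encodes a suitable translate of the files and stores its index in every cache, at a cost of $O(\log F)$ bits.

\subsection{Proof of Theorem~\ref{thm:four}}
\subsubsection*{Linear placement}
The second term of~\eqref{eq:four} is $\ell_4(M)$. For the third, we use~\eqref{eq:sum}, $\delta_3\le M$ and~\eqref{eq:k4}:
\[
15M-4\le4(\delta_0+\delta_1+\delta_2)+3\delta_3\le6\delta_2+9\Delta-T_3\le18\Delta.
\]
This is $21M+18R\ge32$. The other four terms are lower bounds for all schemes~\cite[Prop.~4.9]{tian}.

The corner points of~\eqref{eq:four} are
\[
(0,2),\quad(\tfrac14,\tfrac32),\quad(\tfrac49,\tfrac{34}{27}),\quad(\tfrac23,1),\quad(1,\tfrac23),\quad(\tfrac32,\tfrac14),\quad(2,0).
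\]
The third is achieved in Theorem~\ref{thm:lin}. The others are achieved by the linear schemes of~\cite{man,cfl,tc}, which can all be taken in characteristic two. This proves~\eqref{eq:four}. It also proves that $R^\star=\RL$ outside $(1/4,2/3)$, since only the four general bounds are needed there.

\subsubsection*{Nonlinear placement}
Use the nonlinear block with $m=3$ and with $\mu$ uniform on the three perfect matchings. Then $\epsilon=1/3$, and there are no strings $\eta_k$. Write $\lambda:=\log3$. Two of the bits $v_k$ agree with probability $2/3$, and three agree with probability $1/2$. By symmetry,
\[
H(v_1,v_2)=\tfrac13+\lambda,\qquad H(v_1,v_2,v_3)=2+\tfrac\lambda2.
\]
In units of $n$, the block thus has view length $1$, pair length $1/3$ and profile $(\frac53-\lambda,\ \frac\lambda2-\frac23,\ 1)$.

Add a linear block with threshold $1$ and pair length $c:=\frac73-\lambda$. The total pair length is $p:=\frac83-\lambda$, and
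\[
q=3p,\qquad(\delta_1,\delta_2,\delta_3)=(4-2\lambda,\ \tfrac32p,\ 3p),\qquad H(S)=16-\tfrac{11}2\lambda.
\]
Since $4/3<\lambda<2$, we have $\delta_1\le p$ and $p/2\le c$. After dividing all lengths by $p$, condition~\eqref{eq:design} holds with $r=(0,1/2,1)$. Lemma~\ref{lem:design} gives $M=3p/H(S)$ and $R=2-5p/H(S)$, which is the pair in~\eqref{eq:point}. It satisfies
\[
38-26M^\circ-21R^\circ=32-21M^\circ-18R^\circ=9M^\circ-4=\frac{8-5\log3}{H(S)}>0,
\]
because $2^8>3^5$. So this pair lies strictly below both the second and the third line in~\eqref{eq:four}. Memory sharing with $(1/4,3/2)$ stays strictly below the second line on $(1/4,M^\circ]$. Memory sharing with $(2/3,1)$ stays strictly below the third on $[M^\circ,2/3)$. This proves Theorem~\ref{thm:four}, and with it Theorem~\ref{thm:non} for $K=4$.\hfill\qedsymbol

\subsubsection*{Example}
We follow this scheme numerically, in units of $n$ bits. A piece of a file has length $7.2827$. It consists of a key of length $0.7925$, six interleaved strings of length $1/3$, and six plain strings of length $0.7484$. Views and caches have length $q=3.2451$, and $p=1.0817$.

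Suppose that users $1,2,3$ demand $B$ and user $4$ demands $A$. For file $A$, the server sends the key and the strings of the pairs $12$, $13$ and $23$, of total length $4.0376$. For file $B$, it sends $V_4(B)$ and enough linear combinations to leave $2p$ unknown, of total length $5.1193$. User $4$ knows $V_4(B)$ and lacks $3p=q$ of file $A$, which its cache supplies. Each other user lacks $2p$ of file $B$ and $p$ of its view of $A$, again $q$ in total. The load is $9.1569/7.2827\approx1.2573$.

Suppose now that two users demand each file. Then the keys are not sent in Step~1. For each file, the server sends instead the interleaved views of the two users who do not want it, and it treats the plain strings with $x=p/2$. After Step~2, each user lacks $5p/2$ of its own file and $p/2$ of its view of the other. The load is the same as before.

\section{Numerical Results}
\label{sec:num}
Lemma~\ref{lem:conv} also limits what any nonlinear scheme can gain. For $i\in[1:L]$, inequalities~\eqref{eq:a} and~\eqref{eq:b} give $\delta_i+\delta_{K-i}\le(K-i+1)\Delta-(K-2i)u_{K-i}$. Combining these with $\delta_0\le u_{K-1}$, \eqref{eq:mid} and~\eqref{eq:sum}, we obtain
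\begin{equation}
R^\star(M)\ge2-2M+\frac{KM-1}{\chi_K+\sum_{i=1}^L(K-i+1)}.\label{eq:general}
\end{equation}
For $K=4$ this is the bound $14M+11R\ge20$ of~\cite{tian}. Table~\ref{tab:num} compares it, at $M=M_K$, with the scheme of~\cite{tc} and with Theorem~\ref{thm:lin}.

\begin{table}[ht]
\centering
\caption{Loads for two files at $M=M_K$.}
\label{tab:num}
\begin{tabular}{ccccc}
\toprule
$K$ & $M_K$ & Tian--Chen~\cite{tc} & Optimal linear placement & Lower bound~\eqref{eq:general}\\
\midrule
4 & $4/9$ & 1.2667 & 1.2593 & 1.2525\\
5 & $8/23$ & 1.4029 & 1.3913 & 1.3865\\
6 & $2/7$ & 1.4966 & 1.4857 & 1.4835\\
10 & $81/488$ & 1.6920 & 1.6865 & 1.6859\\
\bottomrule
\end{tabular}
\end{table}

For $K=4$ and $M^\circ\approx0.44559$, the optimal linear placement has load $1.25792$, the nonlinear scheme has load $1.25735$, and~\eqref{eq:general} gives $1.25107$. The nonlinear gain is thus about $5.7\times10^{-4}$ files, or $8\%$ of the distance from the linear optimum to the lower bound.

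\section{Conclusion and Further Work}
\label{sec:concl}
For two files and any $K\ge4$, we found the optimal load under linear placement on $[1/K,M_K]$. We showed that a placement with file-dependent interleaving does strictly better inside this interval. For four users, linear placement is optimal exactly outside $(1/4,2/3)$. A complete solution of the caching problem with more users than files must therefore involve nonlinear codes.

The value of $R^\star$ on these intervals remains open, even for $K=4$. Our construction concerns small caches. It does not decide whether the two-file scheme of~\cite{wtp} is optimal among all placements for $M\ge1$ and every $K$.

\appendix
Throughout the Appendix, $K\ge5$, so that $L\ge2$ and $K\ge2L+1$.

\subsubsection*{The integer $s$}
For $i\in[2:L]$ we have $ic_i>K-i\ge L+1$, because $K>2i$. The sum in~\eqref{eq:s} with $j=\lfloor L/2\rfloor+1$ has $\lceil L/2\rceil$ terms, so it is at least $L(L+1)/2$. Hence $s$ exists, and
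\begin{equation}
s-1\ge\lfloor L/2\rfloor\ge(L-1)/2.\label{eq:slarge}
\end{equation}

\subsubsection*{Proof of~\eqref{eq:mono}}
Clearly $\rho^*_i=1/s\le1/2$ for $i\le L$, and $\rho^*_h=1$ for $h\ge K-s$. For $i\in[s:L]$,
\[
1-\rho^*_{K-i}=\frac{(i-s)(K-i-1)}{s(i-1)(K-i)}.
\]
This is strictly increasing in $i$, because its logarithmic derivative on $(s,L]$ is
\[
\frac{s-1}{(i-s)(i-1)}-\frac1{(K-i-1)(K-i)}>0.
\]
At $i=L$ it is at most $(L-2)/(2L-2)$. Thus $\rho^*_{K-L}\ge\frac12+\frac1{2L-2}>\rho^*_L$. For even $K$, the remaining value $\rho^*_{K/2}=\frac12+\frac1K$ lies strictly between $\rho^*_L$ and $\rho^*_{K-L}$.

Finally, let $h<K-s$, so that $r^*_h<1$. If $r^*_h=0$, then $r^*_h<\rho^*_h$. Otherwise $\delta^*_h=1+(h-1)r^*_h$, and $\rho^*_h-r^*_h=(1-r^*_h)/h>0$.

\subsubsection*{Elimination in the converse}
Set $w_i:=0$ for $1\le i<s$ and $w_i:=c_i$ for $s<i\le L$. By the maximality of $s$, we can choose $w_s\in(0,c_s]$ so that $\sum_{i=1}^Liw_i=L(L+1)/2$. Substituting this identity in~\eqref{eq:DK} gives
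\[
D_K=\chi_K+\sum_{i=1}^L(K-i+w_i).
\]

For $i\in[s:L]$, add~\eqref{eq:a} at $K-i$ to $w_i$ times~\eqref{eq:b} at $i$. Since $w_i(i-1)\le K-i-1$ and $u_{K-i}\ge0$, we get
\[
\delta_{K-i}+w_i\delta_i\le(K-i+w_i)\Delta.
\]
For $i\in[1:s-1]$, keep~\eqref{eq:a} at $K-i$ as it is. Let $h\in[K-s+1:K-1]$ minimize $(h-1)u_h+T_h$, and note that $h\ge L+2$. Abbreviate $u:=u_h$, $T:=T_h$ and $\tau_i:=\tau_{h,i}$. Summing over $i$, and including~\eqref{eq:mid} if $K$ is even, we obtain
\[
\sum_{j=L+1}^{K-1}\delta_j+\sum_{i=1}^Lw_i\delta_i\le D_K\Delta-(s-1)\big((h-1)u+T\big).
\]
It remains to prove that
\begin{equation}
\delta_0+\sum_{i=1}^L(1-w_i)\delta_i\le(s-1)\big((h-1)u+T\big).\label{eq:left}
\end{equation}

Put $y_i:=(\delta_i-u)/i$. Then~\eqref{eq:c} reads $y_{i-1}-y_i\le\tau_i/(i-1)$. Let $C_i:=\sum_{j=1}^ij(1-w_j)$, so that $C_L=0$ and $C_i\le i(i+1)/2$. Also $C_i\ge0$. This is clear for $i<s$, and for $i\ge s$ it follows from $C_i=\sum_{j=i+1}^Lj(c_j-1)$. Using $\delta_0\le u$ and summation by parts,
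\begin{align*}
\delta_0+\sum_{i=1}^L(1-w_i)\delta_i&\le(L+1)u+\sum_{i=1}^Li(1-w_i)y_i\\
&=(L+1)u+\sum_{i=2}^LC_{i-1}(y_{i-1}-y_i)\ \le\ (L+1)u+\frac12\sum_{i=2}^Li\,\tau_i.
\end{align*}
Since $\tau_L\le\tau_{L+1}$, we have $\sum_{i=2}^Li\tau_i\le(L-1)\sum_{i=2}^{L+1}\tau_i\le(L-1)T$. Now~\eqref{eq:left} follows from $L+1\le h-1$, $s\ge2$ and~\eqref{eq:slarge}. Hence $\sum_{i=0}^{K-1}\delta_i\le D_K\Delta$, which completes the converse of Theorem~\ref{thm:lin}.

\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014. arXiv:1209.5807.
\bibitem{wtp} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On caching with more users than files,'' arXiv:1601.06383, 2016.
\bibitem{yma} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
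\bibitem{yma2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.
\bibitem{cfl} Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for small buffer users,'' arXiv:1407.1935, 2014.
\bibitem{sg} S.~Sahraei and M.~Gastpar, ``$K$ users caching two files: An improved achievable rate,'' arXiv:1512.06682, 2015.
\bibitem{tc} C.~Tian and J.~Chen, ``Caching and delivery via interference elimination,'' arXiv:1604.08600, 2016.
\bibitem{gv} J.~G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved bounds with coded prefetching,'' arXiv:1612.09071, 2016.
\bibitem{zt} K.~Zhang and C.~Tian, ``Fundamental limits of coded caching: From uncoded prefetching to coded prefetching,'' arXiv:1704.07901, 2017.
\bibitem{tian} C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, 2018. arXiv:1611.00024.
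\bibitem{cx} D.~Cao and Y.~Xu, ``Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case,'' arXiv:2005.05548, 2020.
\bibitem{dfz} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, 2005.
\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{rsk} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{hrsv} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~2, 2000.
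\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011, ch.~10.
\bibitem{le} M.~Langberg and M.~Effros, ``Network coding: Is zero error always possible?'' in \emph{Proc. Allerton Conf.}, 2011.
\end{thebibliography}

\end{document}
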